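# Reusing Scenarios in Linear Programs with Four or More Variables: A Worst-Case Feasibility Loss of Order ln ln n

Claude

*Autonomous unpublished manuscript*

**Abstract** We study feasible linear programs in which an expected cost is minimized over a polytope, subject to random inequalities that must hold almost surely. The same $n$ independent scenarios are used to estimate the cost vector and to sample the inequalities, and ties are broken lexicographically. Fix the number $p\ge4$ of variables, the number of inequalities per scenario and the number of inequalities defining the polytope. We construct programs whose solutions have expected violation probability at least $(\lfloor p/2\rfloor-1-o(1))\ln\ln n/n$. We also prove the upper bound $(\lceil p/2\rceil-1+o(1))\ln\ln n/n$ for every scenario distribution. This determines the worst-case order, and for even $p$ the leading constant. Earlier general upper bounds are of order $\ln n/n$, while two separate samples give at most $p/(n+1)$.

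**Keywords** Linear programming · Scenario approximation · Sample average approximation · Violation probability · Lower bounds

## 1 Introduction

When a program has both an expected cost and a robust constraint, scenarios are needed to approximate each of them. Seri and Choirat [1, Remark 3.1(iv)] indicate how their convergence results extend to this double approximation. They leave open whether the two tasks are better served by one sequence of points or by two. Convergence does not distinguish the two choices. We compare them, for linear programs, through the probability that the computed solution violates the constraint of a new scenario.

With two independent samples, the theory of convex scenario programs applies conditionally on the estimated cost. With $p$ variables and $n$ sampled constraints, the expected violation probability is at most $p/(n+1)$ (see [2, 3], and [4] for recent developments).

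With one sample, the general bounds known to us are of order $\ln n/n$. They follow from Vapnik–Chervonenkis theory (de Farias and Van Roy [5], Lam and Li [6]) or from counting basic solutions (Chen and Luedtke [7]), and they allow more general costs than ours. Liu [8] obtains bounds without a logarithm under additional structure, in particular when the constraints come from finitely many nested families. Inequalities with random coefficients need not have this structure.

We show that, for linear programs with a fixed number $p\ge4$ of variables and fixed numbers of deterministic and per-scenario inequalities, the worst case is of order $\ln\ln n/n$. Thus sharing the sample loses an unbounded factor, but that factor is exponentially smaller than the earlier bounds allow. For even $p$ we find the leading constant. We also determine how the rate depends on the number of deterministic inequalities.

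## 2 Preliminaries

The usual scenario bound rests on the fact that at most $p$ scenarios determine the solution. This fails when the cost is a sample average, because deleting any scenario may change the cost. Vapnik–Chervonenkis bounds avoid the difficulty by covering all feasible points of the sampled program, so they make no use of the way the solution is selected.

Our two bounds measure how much a sum of cost vectors can reveal about the constraints that were *not* sampled. In the examples, the digits of the sum record the frequencies of roughly $\ln n$ rare constraints. The program reads these digits and violates some constraints that are absent. The upper bound shows that little more is possible. Outside a set of scenarios of probability roughly $\ln n/n$, the sum is of almost no help in locating absent constraints.

Several ingredients come from elsewhere. The examples use the squared polynomials behind neighborly polytopes [9]. Lemmas A.1 and A.2 are weak forms of known results on cuttings [10, 11] and shallow packings [12, 13]. We use Dudley's packing argument [14], and a reduction to a subsample similar to that of [15]. The main new step is Lemma A.3. It combines a polynomial-size partition, in the spirit of [16], with the use of mutual information to control selection bias, as in [17]. Its exceptional set is analogous to those of inverse Littlewood–Offord theorems [18].

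Sections 3 and 4 define the programs and the two sampling schemes. Section 5 states the results, Sect. 6 gives the construction behind the lower bounds, and Sect. 7 concludes. The proofs are in Appendix A, and the standard facts they use are in Appendix B.

We write $\mathbb P$ for the law of one scenario, and $\Pr$ and $\mathbb E$ for probability and expectation over samples. We put $t_+=\max\{t,0\}$.

## 3 Description of the Problem

Fix integers $p,r\ge1$. Let $(\mathbf Y,\mathcal Y,\mathbb P)$ be a probability space, let $c:\mathbf Y\to\mathbb R^p$ be integrable, and let

$$f(x,y)=\max_{1\le j\le r}\big(a_j(y)^{\mathrm T}x-b_j(y)\big),$$

with measurable coefficients. The *violation set* and the *violation probability* of $x$ are

$$A_x:=\{y\in\mathbf Y:f(x,y)>0\},\qquad V(x):=\mathbb P(A_x).$$

We consider the program

$$\min_{x\in\mathbf X}\int_{\mathbf Y}c(y)^{\mathrm T}x\,\mathbb P(\mathrm dy),\quad\text{subject to}\quad V(x)=0.\tag{1}$$

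Its constraint is the robust constraint of [1, Eq. (3)].

**Definition 3.1** For $M\ge2p$, the class $\mathcal C_M$ consists of all feasible programs (1) in which $\mathbf X\subset\mathbb R^p$ is a bounded polyhedron defined by at most $M$ inequalities.

*Remark 3.1* The cost and the constraints of a scenario may depend on each other in any way. We assume no density, no nondegeneracy and no uniqueness of solutions.

## 4 Approximation Schemes

Let $(Y^{(i)})_i$ be independent with law $\mathbb P$. The *shared-sample program* is

$$\min_{x\in\mathbf X}\frac1n\sum_{i=1}^nc\big(Y^{(i)}\big)^{\mathrm T}x,\quad\text{subject to}\quad f\big(x,Y^{(i)}\big)\le0,\quad i=1,\dots,n.\tag{2}$$

It is almost surely feasible, and we denote its lexicographically smallest solution by $\overline x_n$.

In the *separate-sample program*, the cost in (2) is computed from a second, independent sample. Conditioning on that sample and applying [2], its lexicographically smallest solution satisfies

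$$\mathbb EV\big(\overline x_n^{\mathrm{sep}}\big)\le\frac p{n+1}.\tag{3}$$

Our results for (2) involve the quantities

$$\kappa:=\min\{n,\ln(n+M)\},\qquad \ell:=\ln\kappa,\qquad q:=\lfloor p/2\rfloor-1,\qquad \overline q:=\lceil p/2\rceil-1.$$

Limits are taken as $n\to\infty$ with $p$ and $r$ fixed, and they are uniform in $M$. If $M$ is fixed or grows polynomially in $n$, then $\ell\sim\ln\ln n$.

## 5 Main Results

### 5.1 Lower Bounds

The first theorem shows that (3) does not extend to (2), whatever constant replaces $p$.

**Theorem 5.1** *Let $p\ge4$. For every sufficiently large $n$ and every $M\ge2p$, there is a program in $\mathcal C_M$, with finite $\mathbf Y$ and one inequality per scenario, such that with probability $1-o(1)$ program (2) has a unique solution and*

$$V(\overline x_n)=\big(q-o(1)\big)\frac{\ell}{n}.$$

This program depends on $n$. In [1] the program is fixed and the sample grows. The loss persists in that setting along a subsequence.

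**Theorem 5.2** *Let $p\ge4$. There are a single program in $\mathcal C_{2p}$ and integers $n_i\to\infty$ such that*

$$\frac{n_iV(\overline x_{n_i})}{\ln\ln n_i}\longrightarrow q\quad\text{in probability}.$$

*In this program $\mathbf X$ is a cube, $\mathbf Y$ is countable, each scenario imposes one inequality, and all coefficients are uniformly bounded. Some interior point $x^\circ$ of $\mathbf X$ satisfies $\sup_yf(x^\circ,y)<0$.*

*Remark 5.1* (i) Theorem 5.1 does not depend on the rule for breaking ties.

(ii) In [6, Remark 3.3] it is suggested that optimal learning algorithms yield a sample size of order $1/\varepsilon$ for violation level $\varepsilon$, at fixed dimension and confidence. Theorem 5.1 rules out such a guarantee for the sample average solution itself, even for linear programs.

### 5.2 The Upper Bound

The next theorem limits how far these examples can be improved.

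**Theorem 5.3** *Let $p,r\ge1$ and $\alpha>0$. There is a constant $C$, depending only on $p$, $r$ and $\alpha$, such that for all $n\ge2$, all $M\ge2p$ and all programs in $\mathcal C_M$,*

$$\mathbb E\big(nV(\overline x_n)-(\overline q+\alpha)\ell\big)_+\le C.$$

### 5.3 Worst-Case Rate and Sample Size

For $\varepsilon,\beta\in(0,1)$, let $n^\star(\varepsilon,\beta)$ be the least integer such that $\Pr\{V(\overline x_n)>\varepsilon\}\le\beta$ for every program in $\mathcal C_M$ and every $n\ge n^\star(\varepsilon,\beta)$.

**Corollary 5.1** *Let $p\ge4$. Then*

$$\big(q-o(1)\big)\frac\ell n\le\sup_{\mathcal C_M}\mathbb EV(\overline x_n)\le\big(\overline q+o(1)\big)\frac\ell n.$$

*If $p$ is even and $M$ and $\beta$ are fixed, then, as $n\to\infty$ and $\varepsilon\to0$ respectively,*

$$\sup_{\mathcal C_M}\mathbb EV(\overline x_n)\sim\Big(\frac p2-1\Big)\frac{\ln\ln n}{n},\qquad n^\star(\varepsilon,\beta)\sim\Big(\frac p2-1\Big)\frac{\ln\ln(1/\varepsilon)}{\varepsilon}.$$

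*Remark 5.2* (i) By (3), splitting $n$ scenarios equally between the two tasks gives expected violation at most $2p/n$. For worst-case feasibility with $p\ge4$, two sequences are therefore eventually better than one, even at equal total sample size.

(ii) For $p\ge4$, the order $\ln n/n$ of the earlier bounds is attained in $\mathcal C_M$ exactly when $M\ge\exp(n^\gamma)$ for some fixed $\gamma>0$ and all large $n$.

## 6 An Example

Let $p\ge4$. Write $x=(v,w,z)\in[-8,8]^p$, with $v,w\in\mathbb R$ and $z\in\mathbb R^{p-2}$. The cost is

$$c(y)^{\mathrm T}x=w-2\omega(y)v,$$

where $\omega:\mathbf Y\to[0,1]$ will be chosen later. Let $\overline\omega_n$ be the sample mean of $\omega$. We use two kinds of inequalities.

**Rare inequalities.** Put $P_z(t)=t^{2q}+\sum_{i=1}^{2q}z_it^{i-1}$. For $j\ge1$, the inequality of *type* $j$ is

$$P_z(2^{-j})\ge2^{-2q(j+1)}.\tag{4}$$

For a set $J$ of $q$ positive integers, define $\zeta(J)\in\mathbb R^{p-2}$ by

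$$P_{\zeta(J)}(t)=\prod_{i\in J}(t-2^{-i})^2,$$

with last coordinate zero if $p$ is odd. Then $\|\zeta(J)\|_\infty\le\prod_{i\ge1}(1+2^{-i})^2<8$. Since $|2^{-i}-2^{-j}|\ge2^{-j-1}$ for $i\ne j$, the vector $\zeta(J)$ violates (4) exactly when $j\in J$.

**Decoding inequalities.** Let $\mathbf S\subset[0,1]$ be a set all of whose points are isolated. For each $\sigma\in\mathbf S$, choose a set $J_\sigma$ of $q$ types. Also choose $d_\sigma\in(0,1]$ no larger than the distance from $\sigma$ to the rest of $\mathbf S$. Consider the condition

$$\frac{d_\sigma^2}{16}\,\big\|(v,z)-\big(\sigma,\zeta(J_\sigma)\big)\big\|_\infty\le w-2\sigma v+\sigma^2.\tag{5}$$

It consists of $2(p-1)$ linear inequalities. Each of them may be included in $\mathbf X$ or assigned to a scenario of its own.

All coefficients in (4) and (5) have absolute value at most $3$. The point $x^\circ$ with $v=0$, $w=1$ and $z=(1,0,\dots,0)$ satisfies every inequality with slack at least $7/16$.

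**Proposition 6.1** *Consider a program whose constraints, apart from the cube, are among (4) and (5) or are trivially satisfied. Suppose that $\overline\omega_n=\sigma\in\mathbf S$, that all inequalities (5) for this $\sigma$ are present in (2), and that no type in $J_\sigma$ has been sampled. Then the unique solution of (2) is*

$$x_\sigma:=\big(\sigma,\sigma^2,\zeta(J_\sigma)\big),$$

*and $V(x_\sigma)$ is the total probability of the types in $J_\sigma$.*

It remains to choose $\omega$ so that its sample mean identifies absent types. With $k$ types, we take $\omega$ proportional to $k^{j-1}$ on type $j$. The base-$k$ digits of the rescaled sum are then the type counts, provided these are below $k$. Decoding needs $2(p-1)k^k$ inequalities, which the sample itself can supply when $k$ is slightly smaller than $\ln n/\ln\ln n$. Among $k$ types, each of probability slightly below $\ln k/n$, many are absent. This gives a violation probability close to $q\ln\ln n/n$.

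## 7 Concluding Remarks

For linear programs with $p\ge4$ and fixed $p$, $r$ and $M$, using one sample for both the cost and the constraints increases the worst-case violation probability by a factor of order $\ln\ln n$. This answers the question of [1] for this class and this criterion.

The results are asymptotic, and we have not tried to make the constant of Theorem 5.3 numerically useful. The examples rely on solutions that are very sensitive to the cost vector. For odd $p\ge5$ our two leading constants differ by one. For $p=2,3$ we do not determine whether the order $1/n$ holds.

## Appendix A: Proofs

*Proof of Proposition 6.1* The point $x_\sigma$ satisfies (5) for $\sigma$ with equality. For $\sigma'\ne\sigma$, the right side of (5) at $x_\sigma$ is $(\sigma-\sigma')^2\ge d_{\sigma'}^2$, and the norm on the left is at most $16$. So $x_\sigma$ violates only the types in $J_\sigma$, and it is feasible for (2).

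The sample cost plus $\sigma^2$ equals the right side of (5) for $\sigma$. It is therefore nonnegative on the feasible set. It vanishes there only if $(v,z)=(\sigma,\zeta(J_\sigma))$ and $w=\sigma^2$. □

*Proof of Theorem 5.1* Set

$$k=\lfloor\kappa/\ell^2\rfloor,\qquad R=k^k,\qquad\lambda=\ln k-\ln\ln k.\tag{6}$$

Then $k\to\infty$, $\lambda\sim\ell$, $k\lambda\le\kappa/\ell=o(n)$ and $R\le(n+M)^{1/\ell}$.

For $j=1,\dots,k$, create a scenario of probability $\lambda/n$ that imposes the inequality of type $j$ and has $\omega=k^{j-1}/R$. All other scenarios will have $\omega=0$. Let $\mathbf S=\{i/(nR):i=0,\dots,R-1\}$. For $\sigma=i/(nR)$, write $i=\sum_{j=1}^ke_jk^{j-1}$ in base $k$. Let $J_\sigma$ consist of the first $q$ indices with $e_j=0$, or of $1,\dots,q$ if there are fewer than $q$ such indices.

For large $n$, the number $2(p-1)R$ of decoding inequalities is at most $\sqrt{\max\{n,M\}}$. There are two cases.

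- If $M\ge n$, include them in $\mathbf X$ and give the remaining probability to a trivially satisfied inequality.
- If $M<n$, let $\mathbf X$ be the cube and divide the remaining probability, which is at least $1/2$, equally among them. All are then sampled, except with probability at most $\sqrt n\,e^{-\sqrt n/2}$.

In both cases the program belongs to $\mathcal C_M$.

Let $N_j$ be the number of sampled scenarios of type $j$. We have

$$\Pr\{\max_jN_j\ge k\}\le k\lambda^k/k!\to0.$$

The number of absent types has mean $k(1-\lambda/n)^n\sim\ln k$. Its variance is at most its mean, because $(1-2\lambda/n)^n\le(1-\lambda/n)^{2n}$. By Chebyshev's inequality, at least $q$ types are absent with probability $1-o(1)$.

On these events, $\overline\omega_n\in\mathbf S$ and its digits are $e_j=N_j$. Proposition 6.1 gives uniqueness and $V(\overline x_n)=q\lambda/n$. □

*Proof of Theorem 5.2* Take $n_1$ large and $n_{i+1}=n_i^3$. Define $k_i,R_i,\lambda_i$ by (6) with $n=n_i$ and $M=2p$, and put $D_i=R_1\cdots R_i$. Since $\ln n_i$ grows geometrically and $\ln R_i=o(\ln n_i)$, we have $D_i=n_i^{o(1)}$.

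Divide the types into consecutive groups of sizes $k_1,k_2,\dots$. The $j$th type of group $i$ gets probability $\lambda_i/n_i$ and the value $\omega=k_i^{j-1}/D_i$. For $n_1$ large, all types together have probability at most $1/2$. The other scenarios have $\omega=0$. This fixes the law of $\omega$, which has positive variance. Call its mean $\mu$.

Let $\mathbf S_i$ be the set of multiples $\sigma\in[0,1]$ of $1/(n_iD_i)$ such that

$$n_i^{-2/3}\le|\sigma-\mu|\le n_i^{-1/3}.\tag{7}$$

These sets are nonempty and disjoint, and $|\mathbf S_i|\le n_i^{2/3+o(1)}$. Their union $\mathbf S$ accumulates only at $\mu\notin\mathbf S$, so all its points are isolated.

For $\sigma\in\mathbf S_i$, choose $J_\sigma$ within group $i$ as in the previous proof, using the base-$k_i$ digits of $n_iD_i\sigma$ modulo $R_i$. Divide a fraction $2^{-i}$ of the remaining probability equally among the decoding inequalities of $\mathbf S_i$. Each receives at least $n_i^{-2/3-o(1)}$.

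For a sample of size $n_i$, each of the following events has probability tending to one.

1. No type of a later group occurs, since $n_i\sum_{j>i}k_j\lambda_j/n_j\to0$.
2. In group $i$, all counts are below $k_i$ and at least $q$ of them vanish, as before.
3. All decoding inequalities of $\mathbf S_i$ occur, by a union bound.
4. The value $\sigma=\overline\omega_{n_i}$ satisfies (7), by the central limit theorem.

On these events $n_iD_i\overline\omega_{n_i}$ is an integer, to which earlier groups contribute multiples of $R_i$. The digits of its residue are thus the counts of group $i$. Proposition 6.1 gives $n_iV(\overline x_{n_i})=q\lambda_i\sim q\ln\ln n_i$. The remaining properties were checked in Sect. 6. □

The proof of Theorem 5.3 needs three lemmas. Fix a full-dimensional cube $\mathbf K\supseteq\mathbf X$. From now on, $C$ denotes constants that may change from line to line and depend only on $p$, $r$ and, once introduced, $\delta$.

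**Lemma A.1** *Let $\nu$ be a measure on $\mathbf Y$ with $\nu(\mathbf Y)\le k$, where $k\ge2$. Then $\mathbf K$ can be partitioned into at most $k^C$ relatively open simplices, called cells, with the following property. For each cell $\Delta$ there is a measurable set $A_\Delta$ such that*

$$A_\Delta\subseteq A_x\quad\text{and}\quad\nu(A_x\setminus A_\Delta)\le1\qquad\text{for all }x\in\Delta.$$

*Proof* Say that $y$ *crosses* a simplex if one of its $r$ affine functions takes both positive and negative values there. Crossing is determined by the signs at the at most $p+1$ vertices. By Sect. B.1, the sets of crossing scenarios form a class of Vapnik–Chervonenkis dimension at most $C$. Hence there are at most $Ck\ln k$ scenarios that meet every such set of $\nu$-measure greater than one.

Cut $\mathbf K$ by the hyperplanes of these scenarios and take the barycentric subdivision. This gives at most $k^C$ relatively open simplices. None is crossed by a selected scenario, so each is crossed by a set of measure at most one.

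Let $A_\Delta$ consist of the scenarios having an inequality that is violated throughout $\Delta$. As $\Delta$ is relatively open, every $y\in A_x\setminus A_\Delta$ crosses $\Delta$. □

We will also apply the lemma to the restriction of a measure $\nu$ to a set $B$ with $\nu(B)\le k$. It gives a family $\mathcal I(B)$ of at most $k^C$ sets such that, for each $x\in\mathbf K$, some $D\in\mathcal I(B)$ satisfies

$$D\subseteq A_x\cap B,\qquad\nu\big((A_x\cap B)\setminus D\big)\le1.\tag{8}$$

**Lemma A.2** *Let $\nu(\mathbf Y)\le k$, let $k,T\ge2$, and let $\Pi$ be a hyperplane of $\mathbb R^p$. Put $\Pi_T=\{x\in\Pi\cap\mathbf K:\nu(A_x)\le T\}$. There are at most $Ck^{\overline q}(T\ln k)^C$ points $x_j\in\Pi_T$ such that every $x\in\Pi_T$ satisfies $\nu(A_x\triangle A_{x_j})\le2$ for some $j$.*

*Proof* Take a maximal family $x_1,\dots,x_N\in\Pi_T$ with $\nu(A_{x_i}\triangle A_{x_j})>2$ for $i\ne j$. Such points lie in distinct cells of Lemma A.1, so $N\le k^C$.

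Draw a Poisson sample of scenarios with intensity $\lambda\nu$. The probability that some $A_{x_i}\triangle A_{x_j}$ with $i\ne j$ contains no sampled scenario is at most $N^2e^{-2\lambda}$. A Poisson variable of mean at most $u$ exceeds $8u$ with probability at most $e^{-8u}$. Hence, for $\lambda=C\ln k$ with $C$ large, some realization has three properties:

- it has at most $8\lambda k$ scenarios;
- it has at most $8\lambda T$ scenarios in each $A_{x_j}$;
- it distinguishes all the sets $A_{x_j}$.

The points $x_j$ therefore violate distinct subsets, each of size at most $8r\lambda T$, of a list of at most $8r\lambda k$ inequalities. Apply Sect. B.2 in dimension $p-1$, noting that $\lfloor(p-1)/2\rfloor=\overline q$. □

We may assume that $\mathbb P$ has no atoms, by adding an unused uniform coordinate to each scenario. For an integer $m$ and a fixed $c_0\in\mathbb R^p$, put

$$\nu=m\mathbb P,\qquad\Sigma=c_0+\sum_{i=1}^mc\big(Y^{(i)}\big).$$

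Call a set *missed* if it contains none of $Y^{(1)},\dots,Y^{(m)}$. A fixed set $B$ is missed with probability at most $e^{-\nu(B)}$. The next lemma gives almost the same bound for sets selected by $\Sigma$.

A *list map of type* $(H,h,\Lambda)$ assigns to each $\theta\in\mathbb R^p$ a family $\mathcal N(\theta)$ of at most $\Lambda$ measurable sets, subject to two conditions. At most $e^h$ sets occur altogether. Moreover, $\mathcal N(\theta)$ depends only on the signs, in $\{-,0,+\}$, of at most $e^H$ linear functions of $\theta$.

**Lemma A.3** *Let $0<\delta\le1/2$, $1\le h\le H$ and $\Lambda\ge1$. For each list map of type $(H,h,\Lambda)$, there is a deterministic set $E\in\mathcal Y$ with $\nu(E)\le CHh$ such that, for all $0<t\le h$,*

$$\Pr\big\{\text{some }A\in\mathcal N(\Sigma)\text{ with }\nu(A\setminus E)\ge t\text{ is missed}\big\}\le3\Lambda e^{-(1-\delta)t}.$$

*Proof* Put $\eta=\delta/5$ and $L=\lceil2h/\eta^2\rceil$. If $m\le L/\eta$, take $E=\mathbf Y$. Otherwise form $L$ disjoint blocks of $s=\lfloor m/L\rfloor$ consecutive scenarios, so that $Ls\ge(1-\eta)m$. Let $Z_1,\dots,Z_L$ be the sums of their cost vectors, and define $Z_0$ by $\Sigma=Z_0+Z_1+\dots+Z_L$.

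*(a) Each block sum can be summarized by a short label.* Put $W=Z_0+Z_2+\dots+Z_L$ and $\gamma=e^{-h}/(2L)$. Define a pseudometric on $\mathbb R^p$ by

$$\rho(z,z')=\Pr\{\mathcal N(z+W)\ne\mathcal N(z'+W)\}.$$

Suppose that $N\ge2$ points have pairwise distances greater than $\gamma$. Take $J=\lceil2\gamma^{-1}\ln N\rceil$ independent copies $W_i$ of $W$. Since $\binom N2e^{-\gamma J}<1$, some realization makes the vectors $(\mathcal N(z+W_i))_{i\le J}$ distinct at these $N$ points. These vectors are determined by the signs of at most $Je^H$ affine functions of $z$. By Sect. B.1,

$$N\le(2Je^H+1)^p.$$

As $\ln(1/\gamma)\le CH$, this implies $\ln N\le CH$.

Choose a maximal such family, and let $\phi(z)$ be its first member within distance $\gamma$ of $z$. The label $\Phi_j=\phi(Z_j)$ takes at most $e^{CH}$ values. Write $\Phi=(\Phi_1,\dots,\Phi_L)$.

Given the sample, draw $Z_1',\dots,Z_L'$ independently, with $Z_j'$ following the conditional law of $Z_j$ given $\Phi_j$. The pairs $(Z_j,Z_j')$ are independent of each other and of $Z_0$. Also, $Z_j'$ has the law of $Z_j$, and $\rho(Z_j,Z_j')\le2\gamma$.

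Replace the $Z_j$ by the $Z_j'$ one at a time. At each step, the sum of the other terms has the law of $W$ and is independent of the pair being exchanged. Thus $\Sigma'=Z_0+Z_1'+\dots+Z_L'$ satisfies

$$\Pr\{\mathcal N(\Sigma)\ne\mathcal N(\Sigma')\}\le2L\gamma=e^{-h}.\tag{9}$$

Conditionally on $\Phi$, the $L$ blocks and $\Sigma'$ are mutually independent.

*(b) Few scenarios noticeably affect the law of a label.* Let $\pi$ be the law of $\Phi_1$. Let $\pi_y$ be its law when $Y^{(1)}$ is set equal to $y$. Define

$$E=\{y:d_{\mathrm{TV}}(\pi_y,\pi)>\eta^2/2\}.$$

The label is a symmetric function of $s$ independent scenarios. Section B.3 therefore gives $\int d_{\mathrm{TV}}(\pi_y,\pi)^2\,\mathbb P(\mathrm dy)\le CH/s$. By Markov's inequality,

$$\nu(E)\le CHm/s\le CHh.$$

*(c) Given the labels, sets outside $E$ are still unlikely to be missed.* Fix $t\le h$, and let $A$ be a set occurring in the list map with $\nu(A\setminus E)\ge t$. Choose $B\subseteq A\setminus E$ with $\nu(B)=t$, and put

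$$u=s\mathbb P(B)=st/m\le h/L\le\eta^2/2.$$

Let $F_j$ be the event that exactly one scenario of block $j$ lies in $B$. Then $\Pr(F_j)\ge u(1-u)\ge(1-\eta)u$.

The law of $\Phi_1$ given $Y^{(1)}\in B$ is a mixture of laws $\pi_y$ with $y\notin E$. It is therefore within $\eta^2/2$ of $\pi$ in total variation. Conditioning further on the other $s-1$ scenarios of the block lying outside $B$ changes it by at most $u$. By symmetry, the resulting law is that of $\Phi_1$ given $F_1$.

This law has density $g=\Pr(F_1\mid\Phi_1)/\Pr(F_1)$ with respect to $\pi$. Hence $\mathbb E(1-g)_+\le\eta^2$, and $\Pr\{g<1-\eta\}\le\eta$. So the inequality

$$\Pr(F_j\mid\Phi_j)\ge(1-\eta)^2u\tag{10}$$

holds with probability at least $1-\eta$, independently for each $j$.

By Hoeffding's inequality, (10) fails for more than $2\eta L$ blocks with probability at most $e^{-2\eta^2L}\le e^{-4h}$. Take a union bound over the at most $e^h$ choices of $A$. Outside an event of probability at most $e^{-h}$ determined by $\Phi$, every such $A$ satisfies

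$$\Pr\{A\text{ is missed}\mid\Phi\}\le\exp\big(-(1-2\eta)(1-\eta)^2Lu\big)\le e^{-(1-5\eta)t}.$$

Given $\Phi$, the list $\mathcal N(\Sigma')$ is independent of the blocks, and the last bound used only the scenarios in the blocks. A union bound over this list, together with (9), bounds the probability in the lemma by

$$\Lambda e^{-(1-\delta)t}+2e^{-h}\le3\Lambda e^{-(1-\delta)t}.\qquad\square$$

*Proof of Theorem 5.3* Fix $0<\delta\le1/4$, and put

$$m=n-\lceil\delta n\rceil,\qquad t_0=\frac{\overline q+\delta}{1-\delta}\,\ell,\qquad\tau=t_0+\delta\ell.$$

We prove that $\mathbb E(mV(\overline x_n)-\tau)_+\le C$ once $n$ exceeds a threshold depending only on $p,r,\delta$. This suffices. Indeed, for small $\delta$ and large $n$ we have $n/m\le2$ and $n\tau/m\le(\overline q+\alpha)\ell$. The remaining values of $n$ are covered by $V\le1$.

*Step 0: reduction to a fixed polytope.* Order the points of $\mathbf X$ by sample cost and then lexicographically. The points preceding $\overline x_n$ form a convex set, and none of them satisfies all $n$ scenarios. The scenario constraints have the common point $\overline x_n$. By Helly's theorem, at most $p$ scenarios already exclude all points preceding $\overline x_n$, with the full sample cost kept fixed.

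After a uniformly random permutation, these scenarios all lie in the last $n-m$ positions with probability at least $(\delta/2)^p$. The permutation changes neither $\overline x_n$ nor the law of the sample.

Let $\mathbf Q$ be the part of $\mathbf X$ satisfying the last $n-m$ scenarios, and let $c_0$ be the sum of their cost vectors. Let $\xi(\theta)$ be the lexicographically smallest minimizer of $\theta^{\mathrm T}x$ on $\mathbf Q$, and write $A(\theta)=A_{\xi(\theta)}$. Let $F$ be the event that $A(\Sigma)$ is missed.

When the scenarios given by Helly's theorem lie in the last $n-m$ positions, $\overline x_n=\xi(\Sigma)$ and $F$ occurs. Hence

$$\mathbb E\big(mV(\overline x_n)-\tau\big)_+\le(2/\delta)^p\,\mathbb E\big[\big(\nu(A(\Sigma))-\tau\big)_+\mathbf 1_F\big].\tag{11}$$

From now on we condition on the last $n-m$ scenarios, so that $\mathbf Q$ and $c_0$ are fixed.

*Step 1: a first exceptional set.* The polytope $\mathbf Q$ has at most $(M+rn)^p$ vertices. The point $\xi(\theta)$ is one of them, and it is determined by the signs of $\theta^{\mathrm T}(v-v')$ over pairs of vertices. So $\theta\mapsto\{A(\theta)\}$ is a list map of type $(H_0,H_0,1)$, where $H_0=C\ln(n+M)\ge2\ln n$.

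Lemma A.3, with parameter $1/2$, gives a set $E_1$ with

$$\nu(E_1)\le\min\{n,CH_0^2\}\le C\kappa^2.$$

Integrating its tail bound and using $\nu(\mathbf Y)\le n$, we get

$$\mathbb E\big[\nu(A(\Sigma)\setminus E_1)\mathbf 1_F\big]\le6+3ne^{-H_0/2}\le9.\tag{12}$$

*Step 2: a smaller exceptional set.* Apply Lemma A.1 to the restriction of $\nu$ to $E_1$. Let $\Delta(\theta)$ be the cell containing $\xi(\theta)$, and put $G(\theta)=A_{\Delta(\theta)}\cap E_1$. There are at most $\kappa^C$ such sets, and

$$G(\theta)\subseteq A(\theta),\qquad\nu(A(\theta)\cap E_1)\le\nu(G(\theta))+1.\tag{13}$$

The probability that one of these sets has measure greater than $T$ and is missed is at most $\kappa^Ce^{-T}$. Take $T=C\ell$ with $C$ large, and put $F'=F\cap\{\nu(G(\Sigma))\le T\}$. Since $\nu(G(\Sigma))\le C\kappa^2$,

$$\mathbb E\big[\nu(G(\Sigma))\mathbf 1_{F\setminus F'}\big]\le1.\tag{14}$$

At this point the order $\ell/n$ is proved. The rest of the argument gives the constant.

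The map $\theta\mapsto\{G(\theta)\}$ has type $(H_0,h,1)$, with $h=C\ell$ and $T\le h\le H_0$ for large $n$. Apply Lemma A.3 again with parameter $1/2$, and intersect the resulting set with $E_1$. We obtain $E_2\subseteq E_1$ such that

$$\nu(E_2)\le\min\{n,CH_0\ell\}\le C\kappa\ell,\qquad\mathbb E\big[\nu(G(\Sigma)\setminus E_2)\mathbf 1_{F'}\big]\le6.\tag{15}$$

*Step 3: optimality removes one dimension.* For each cell $\Delta$ of Step 2 that meets $\mathbf Q$, choose $x_\Delta\in\Delta\cap\mathbf Q$. For $\theta\ne0$, define the hyperplane

$$\Pi(\theta)=\Big\{x:\theta^{\mathrm T}x=\min_\Delta\theta^{\mathrm T}x_\Delta\Big\}.$$

The convex cell $\Delta(\theta)$ meets $\Pi(\theta)$, because

$$\theta^{\mathrm T}\xi(\theta)\le\min_\Delta\theta^{\mathrm T}x_\Delta\le\theta^{\mathrm T}x_{\Delta(\theta)}.$$

Let $\mathbf W$ consist of the points $x_\Delta$ and the vertices of all cells. Classify the vectors $\theta$ by the signs of $\theta^{\mathrm T}(w-w')$ for $w,w'\in\mathbf W$. There are at most $\kappa^C$ such functions and at most $\kappa^C$ classes, one of which is $\{0\}$.

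Within any other class, the same points $x_\Delta$ attain the minimum, and each vertex has the same position relative to $\Pi(\theta)$. Therefore $\Pi(\theta)$ meets the same cells throughout the class.

Choose a representative $\theta^\star$ of each such class. Apply Lemma A.2 to $\Pi(\theta^\star)$, the restriction of $\nu$ to $E_2$, and the threshold $T+1$. This gives at most $\kappa^{\overline q}\ell^C$ sets $B_j=A_{x_j}\cap E_2$, each of measure at most $T+1$. For $\theta$ in the class, put $\mathcal N(\theta)=\bigcup_j\mathcal I(B_j)$. Also put $\mathcal N(0)=\{G(0)\cap E_2\}$. This is a list map of type $(C\ell,C\ell,\kappa^{\overline q}\ell^C)$.

We claim that, whenever $\nu(G(\theta))\le T$, some $D\in\mathcal N(\theta)$ satisfies

$$D\subseteq A(\theta),\qquad\nu\big((G(\theta)\cap E_2)\setminus D\big)\le3.\tag{16}$$

This is clear for $\theta=0$. Otherwise take $x'\in\Delta(\theta)\cap\Pi(\theta^\star)$. By Lemma A.1, $G(\theta)\subseteq A_{x'}$ and $\nu(A_{x'}\cap E_2)\le T+1$. Hence $\nu((G(\theta)\cap E_2)\setminus B_j)\le2$ for some $j$. Now (8), with $x=\xi(\theta)$ and $B=B_j$, gives (16).

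*Step 4: conclusion.* Apply Lemma A.3 to this list map with parameter $\delta$, taking $H=h=C\ell\ge t_0$. We obtain $E_3$ with $\nu(E_3)\le C\ell^2$. Except with probability

$$3\kappa^{\overline q}\ell^Ce^{-(1-\delta)t_0}=3\ell^C\kappa^{-\delta},$$

every missed $D\in\mathcal N(\Sigma)$ has $\nu(D\setminus E_3)<t_0$.

The family $\mathcal I(E_3)$ has at most $\ell^C$ members. By (8) and a union bound, except with probability $\ell^C\kappa^{-\delta}$, the event $F$ implies $\nu(A(\Sigma)\cap E_3)\le\delta\ell+1$.

On $F'$, outside these two exceptional events, (16) gives $\nu(G(\Sigma)\cap E_2)\le\tau+4$. Everywhere on $F'$, this measure is at most $T$. Combining these bounds with (12)–(15),

$$\mathbb E\big[\big(\nu(A(\Sigma))-\tau\big)_+\mathbf 1_F\big]\le21+4T\ell^C\kappa^{-\delta}\le C,$$

because $T=C\ell$ and $\ell=\ln\kappa$. Inequality (11) completes the proof. □

*Proof of Corollary 5.1* The bounds on the expectation follow from Theorems 5.1 and 5.3. For even $p$ we have $q=\overline q$. Fix $0<\alpha<q$. Theorem 5.3 and Markov's inequality give

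$$\sup_{\mathcal C_M}\Pr\{V(\overline x_n)>(q+\alpha)\ell/n\}\to0.$$

By Theorem 5.1, the same supremum with $q-\alpha$ in place of $q+\alpha$ tends to one.

For fixed $M$, the ratio $\ell/n$ is eventually decreasing. It is asymptotic to $\varepsilon/a$ when $n\sim a\varepsilon^{-1}\ln\ln(1/\varepsilon)$ with $a>0$ fixed. Taking $a$ on either side of $q$ gives the formula for $n^\star$. □

## Appendix B: Some Mathematical Concepts

### B.1 Sign Patterns and Nets

A list of $J$ affine functions on $\mathbb R^d$ has at most $\sum_{i\le d}2^i\binom Ji\le(2J+1)^d$ sign patterns in $\{-,0,+\}^J$ (see [19] on arrangements).

The $\varepsilon$-net theorem [11, 19] concerns a probability measure and a suitably measurable class of sets of Vapnik–Chervonenkis dimension at most $D$. For $\varepsilon\le1/2$, it gives a set of at most $C_D\varepsilon^{-1}\ln(1/\varepsilon)$ points that meets every member of probability greater than $\varepsilon$. The class in Lemma A.1 is a semialgebraic family in the coefficients of the inequalities, so the measurability requirement holds.

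### B.2 Small Sets of Violated Inequalities

Given $J$ linear inequalities in $\mathbb R^d$ and $u\ge1$, at most

$$C_d(J+1)^{\lfloor d/2\rfloor}(u+1)^d$$

subsets of size at most $u$ occur as the set of inequalities violated at some point. This is a weak form of the bound of Clarkson and Shor [12]. We recall their argument, since we do not assume general position.

Discard inequalities that are constant in $x$. We may then assume $J\ge d\ge1$, as the other cases are trivial. Choose one point for each subset. Relax the inequalities slightly and then perturb them, so that these points keep their violated sets and lie in distinct open cells of a simple arrangement. Each such cell has a vertex violating at most $u$ inequalities, and each vertex is incident to $2^d$ cells.

Keep each inequality independently with probability $1/(u+1)$. Each of these vertices becomes a vertex of the resulting feasible polyhedron with probability at least $e^{-1}(u+1)^{-d}$. By the upper bound theorem [19], that polyhedron has at most $C_d(J+1)^{\lfloor d/2\rfloor}$ vertices. Taking expectations gives the bound.

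### B.3 Information Inequalities

Put $d_{\mathrm{TV}}(\pi,\pi')=\sup_B|\pi(B)-\pi'(B)|$. Let $\Phi$ be a function of independent variables $Y^{(1)},\dots,Y^{(s)}$ that takes at most $N$ values. The chain rule for mutual information gives $\sum_iI(Y^{(i)};\Phi)\le\ln N$.

Suppose also that the variables have common law $\mathbb P$ and that $\Phi$ is symmetric. Let $\pi$ be the law of $\Phi$, and $\pi_y$ its law given $Y^{(1)}=y$. Pinsker's inequality then gives

$$2\int d_{\mathrm{TV}}(\pi_y,\pi)^2\,\mathbb P(\mathrm dy)\le I\big(Y^{(1)};\Phi\big)\le\frac{\ln N}{s}.$$

See [20] for the chain rule and Pinsker's inequality.
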